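# Sharp Rates for the Distributional Bellman Operator under Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn distributional reinforcement learning compares return distributions by the Sinkhorn divergence with cost $\|x-y\|^\alpha$. Its existing convergence guarantee is conditional, and the contraction factor depends on the Markov decision process (MDP). For scalar rewards we prove that an MDP-independent guarantee exists exactly when $\alpha\le1$. In that range, $n$ Bellman updates multiply the divergence by at most $1/\lfloor\gamma^{-\alpha n}\rfloor$, for every regularization strength and without bounded rewards. This constant is asymptotically optimal. For $\alpha=1$, each single update is a $\sqrt\gamma$-contraction. For $1<\alpha\le2$, there is a one-state MDP in which no power of the Bellman operator is Lipschitz. Bounded returns restore the rate $\gamma^\alpha$ in every dimension when $\alpha<2$, but not when $\alpha=2$. The main tool is a semidefinite dual formula, which shows that for $\alpha\le1$ the Sinkhorn divergence on the line is jointly convex, and superadditive in the cost.

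## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the discounted return. A divergence is usually justified as a loss by showing that the distributional Bellman operator $\mathfrak T^\pi$ contracts it. Such results are known for Wasserstein distances [1] and for Maximum Mean Discrepancy (MMD) with power kernels [2, 3]. Sun, Zhao, Liu, Jiang and Kong [4] proposed the Sinkhorn divergence $\overline{\mathcal W}_{c,\varepsilon}$, which joins these two families as the regularization $\varepsilon$ runs from $0$ to $\infty$. Their Theorem 1 gives the factor $\gamma^\alpha$ at both endpoints. For $0<\varepsilon<\infty$ and a finite MDP, it states the factor
$$\gamma^\alpha+(1-\gamma^\alpha)\sup_{\mu,\nu}\overline\lambda_\varepsilon(\mu,\nu),\qquad \overline\lambda_\varepsilon(\mu,\nu)=\frac{\varepsilon\,\mathrm{KL}(\Pi^*|\mu\otimes\nu)}{\overline{\mathcal W}_{c,\varepsilon}(\mu,\nu)}.$$
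Here $\Pi^*$ is the optimal coupling. The supremum runs over a finite set of return distributions and is assumed to be below one.

**Limitations of the Existing Guarantee.** *1) The hypothesis fails near convergence.* Suppose $\mu$ is not a point mass and $\nu\to\mu$ on a fixed finite set. The numerator of $\overline\lambda_\varepsilon$ has a positive limit and the denominator vanishes, so $\overline\lambda_\varepsilon\to\infty$. *2) Mixtures are not controlled.* Random rewards and transitions mix both arguments of the divergence. The standard way to handle this is joint convexity, which Sinkhorn divergences lack in general [5].

**Motivation for a Semidefinite Dual.** The Sinkhorn divergence is a difference of transport costs, so inequalities for the separate costs do not pass to it. For $\alpha\le1$ on the line, we write the whole difference as one maximum of linear functionals under a positive semidefinite constraint. The maximum handles mixtures, and entrywise products of the constraint matrices handle discounting.

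**Contributions.**

**(1) Structure.** We prove the dual formula and deduce joint convexity and superadditivity (Propositions 1 and 2).

**(2) Optimal rate and exact range.** We obtain the rate $\gamma^\alpha$ for $\alpha\le1$, with explicit constants independent of $\varepsilon$ and the MDP. We show that no such constants exist for $1<\alpha\le2$ (Theorem 1). This includes the value $\alpha=2$ used in the experiments of [4].

**(3) Multi-dimensional rewards.** We extend the rate to vector rewards, by slicing or under bounded returns (Corollary 1 and Theorem 2).

## 2 Preliminary Knowledge

### 2.1 Distributional Reinforcement Learning

Fix an MDP with measurable state and action spaces, a discount $\gamma\in(0,1)$ and a policy $\pi$. Let $\xi_t$ be the state-action pair at time $t$ and $R_t\in\mathbb R^d$ the reward. A *return distribution function* $\eta$ measurably assigns a law $\eta(\xi)$ on $\mathbb R^d$ to each pair $\xi$. Rewards and return distribution functions are assumed to have $\alpha$-th moments bounded uniformly in $\xi$. With $G_n=\sum_{t<n}\gamma^tR_t$, the powers of the Bellman operator are
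$$(\mathfrak T^\pi)^n\eta\,(\xi)=\mathbb E\big[(G_n+\gamma^n\,\cdot)_\#\,\eta(\xi_n)\mid \xi_0=\xi\big].\tag{1}$$

### 2.2 Divergences between Measures

**Sinkhorn Divergence.** For $c(x,y)=\|x-y\|^\alpha$ and $\beta>0$, let
$$E_\beta(\mu,\nu)=\min_{\Pi}\Big\{\beta\int c\,d\Pi+\mathrm{KL}(\Pi|\mu\otimes\nu)\Big\},\qquad S_\beta(\mu,\nu)=E_\beta(\mu,\nu)-\tfrac12E_\beta(\mu,\mu)-\tfrac12E_\beta(\nu,\nu),$$
where $\Pi$ ranges over couplings of $\mu$ and $\nu$. The divergence of [4] is $\overline{\mathcal W}_{c,\varepsilon}=2\varepsilon S_{1/\varepsilon}$, and $\overline{\mathcal W}^\infty_{c,\varepsilon}(\eta,\eta')=\sup_\xi\overline{\mathcal W}_{c,\varepsilon}(\eta(\xi),\eta'(\xi))$. Since KL is invariant under bijections,
$$S_\beta\big((r+t\,\cdot)_\#\mu,(r+t\,\cdot)_\#\nu\big)=S_{t^\alpha\beta}(\mu,\nu)\qquad(r\in\mathbb R^d,\ t>0).\tag{2}$$
We take $\alpha\le2$ throughout. Larger exponents do not give a divergence, since $\overline{\mathcal W}_{c,\varepsilon}(\delta_0,\frac12\delta_{-t}+\frac12\delta_t)=(2-2^{\alpha-1})t^\alpha+o(t^\alpha)$ is then negative for small $t$.

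**Maximum Mean Discrepancy.** We write $\mathrm{MMD}^2(\mu,\nu)=-\iint c\,d(\mu-\nu)\,d(\mu-\nu)$. For compactly supported laws, this is the limit of $\overline{\mathcal W}_{c,\varepsilon}$ as $\varepsilon\to\infty$ [6].

**Notations.** The Gibbs kernel is $K=e^{-\beta c}$. For a measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$ and $K\sigma=\int K(\cdot,y)\,\sigma(dy)$.

## 3 Related Work

**(1) Bellman Contraction.** The closest result is Theorem 1 of [4]. Debes and Tuytelaars characterize the kernels for which MMD contracts [7], and lift scalar contraction results to sliced divergences [8]. The criterion in [7] relies on squared MMD being a quadratic form, so it does not cover finite $\varepsilon$.

**(2) Structure of the Sinkhorn Divergence.** Feydy et al. [6] prove positivity and convexity in each argument separately. Lavenant et al. [5] compute the Hessian and disprove joint convexity in general. Our counterexamples use their Hessian formula. The proof of Theorem 2 uses the kernel lower bound of [6, 9] and the idea, from [10], of bounding potentials in Sobolev spaces.

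**(3) Inverse M-matrices.** Our dual formula rests on a sign property of $K^{-1}$ from the theory of Green functions [11, 12]. We prove this property for completeness and claim no novelty for it.

## 4 Convergence under Sinkhorn Divergence

### 4.1 New Convergence Properties for Scalar Returns

In this subsection $d=1$. For a finite set $X\subset\mathbb R$ and functions $\phi,\psi$ on $X$, regard $K$ as a matrix indexed by $X$ and define
$$\mathbb K_\beta(\phi,\psi)=\begin{pmatrix}K&C\\C^\top&K\end{pmatrix},\qquad C_{xy}=e^{\phi(x)+\psi(y)}K(x,y).$$

**Proposition 1.** *Let $0<\alpha\le1$, and let $\mu,\nu$ be probability measures with support $X$. Then*
$$S_\beta(\mu,\nu)=\max\{\mu(\phi)+\nu(\psi):\ \mathbb K_\beta(\phi,\psi)\succeq0\}.$$

*Proof Sketch.* Entropic duality shows that each feasible pair gives a lower bound. Equality holds for the differences between cross-transport and self-transport potentials. A maximum principle reduces their feasibility to the positivity of a graph Laplacian. See Appendix B for the full proof.

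**Proposition 2.** *Let $0<\alpha\le1$. On laws with finite $\alpha$-th moment, $S_\beta$ is nonnegative and has the following properties.*

**(M)** *For random laws $\mu,\nu$ whose mean measures have finite $\alpha$-th moment, $S_\beta(\mathbb E\mu,\mathbb E\nu)\le\mathbb E\,S_\beta(\mu,\nu)$.*

**(S)** *$S_{\beta+\beta'}\ge S_\beta+S_{\beta'}$ for all $\beta,\beta'>0$.*

**(S′)** *If $\alpha=1$, then $S_\beta/\sqrt\beta$ is nondecreasing in $\beta$.*

*Proof Sketch.* Properties (M) and (S) follow from Proposition 1 and the Schur product theorem. For (S′), we bound $\partial_\beta S_\beta$ below by studying the mass transported across each point. See Appendix C.

**The Best Uniform Constant.** Let $\Delta_n\in[0,\infty]$ be the smallest constant such that
$$\overline{\mathcal W}^\infty_{c,\varepsilon}\big((\mathfrak T^\pi)^n\eta,(\mathfrak T^\pi)^n\eta'\big)\le\Delta_n\,\overline{\mathcal W}^\infty_{c,\varepsilon}(\eta,\eta')\tag{3}$$
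for every MDP with scalar rewards and discount $\gamma$, every policy, and all $\eta,\eta'$.

**Theorem 1.** *Let $\varepsilon\in(0,\infty)$, $\gamma\in(0,1)$, $n\ge1$ and $\theta=\gamma^{-\alpha n}$.*

1. *If $0<\alpha\le1$, then*
$$\frac1\theta\le\Delta_n\le\frac1{\lfloor\theta\rfloor}.$$
*Thus $\mathfrak T^\pi$ is non-expansive, $\Delta_n\le2\gamma^{\alpha n}$, and $\Delta_n/\gamma^{\alpha n}\to1$. If $\theta$ is an integer, then $\Delta_n=\gamma^{\alpha n}$.*

2. *If $\alpha=1$, then $\Delta_n\le(\theta\lfloor\theta\rfloor)^{-1/2}$. In particular, $\mathfrak T^\pi$ is a $\sqrt\gamma$-contraction.*

3. *If $1<\alpha\le2$, then $\Delta_n=\infty$. No finite constant works even for finitely supported laws in the MDP with one state, one action and zero reward. For $\alpha=2$, the laws can be confined to any prescribed interval $[0,\ell]$ with $\ell>0$.*

*Proof Sketch.* Property (M) and identity (2) reduce $n$ updates to replacing $\beta$ by $\beta/\theta$. Properties (S) and (S′) then give the upper bounds. For part 3, we show that the Hessian at $\beta/\theta$ is not uniformly dominated by the Hessian at $\beta$. The full proof is in Appendix D.

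**Comparison with Existing Contraction Conclusions.** Take $\eta'$ in (3) to be the true return distribution function. For $\alpha\le1$, dynamic programming then converges at the same geometric rate $\gamma^\alpha$ as at $\varepsilon=0$ and $\varepsilon=\infty$. This is faster than the rate stated in [4], and it needs neither a finite MDP nor a condition on $\overline\lambda_\varepsilon$. For $1<\alpha\le2$, the statement in [4] cannot be extended to all pairs of return distributions, although both endpoint divergences contract.

### 4.2 Extension to Multi-dimensional Return Distributions

The *sliced* Sinkhorn divergence on $\mathbb R^d$ averages the scalar divergence between the projections $\langle e,\cdot\rangle_\#\mu$ and $\langle e,\cdot\rangle_\#\nu$ over unit vectors $e$. The lifting argument of [8] gives the following.

**Corollary 1.** *The upper bounds in parts 1 and 2 of Theorem 1 hold for the sliced Sinkhorn divergence in every dimension, with the same constants.*

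Without slicing, bounded returns give the same geometric rate for all $\alpha<2$.

**Theorem 2.** *Let $d\ge1$ and $0<\alpha<2$. Suppose $\|R_t\|\le(1-\gamma)D$, and let $\eta,\eta'$ be supported in the centered ball of radius $D$. There is $C_*\ge1$, depending only on $d$, $\alpha$ and $D^\alpha/\varepsilon$, such that (3) holds with $C_*^2\gamma^{\alpha n}$ in place of $\Delta_n$. If also $d=1$ and $\alpha\le1$, each update contracts by the factor $1-(1-\gamma^\alpha)/C_*$.*

Both results are proved in Appendix E. By part 3 of Theorem 1, the restriction $\alpha<2$ is necessary.

## 5 Conclusion, Limitations and Future Work

For scalar returns, convergence under Sinkhorn divergence has two thresholds. The rate $\gamma^\alpha$ holds with universal constants exactly when $\alpha\le1$, and with support-dependent constants exactly when $\alpha<2$.

**Limitations.** The exact value of $\Delta_n$ for non-integer $\theta$ is left open. For $\alpha=1$ and $\gamma>1/2$, we obtain $\gamma\le\Delta_1\le\sqrt\gamma$. For $\alpha<1$ and $\gamma^\alpha>1/2$, we prove a one-step factor below one only for bounded returns. Part 3 of Theorem 1 rules out bounds of the form (3), but the iterates still converge in Wasserstein distance. All results concern exact policy evaluation, and we report no experiments.

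**Future work.** It is natural to ask whether $\Delta_1=\gamma^\alpha$ for every $\gamma$ when $\alpha\le1$, and how these costs perform with particle approximations.

# Appendix

## A Basic Properties of Entropic Transport

**Duality.** For finitely supported $\mu,\nu$, standard entropic duality (see [6]) gives
$$E_\beta(\mu,\nu)=\max_{f,g}\Big\{\mu(f)+\nu(g)-\log\iint e^{f(x)+g(y)}K(x,y)\,\mu(dx)\nu(dy)\Big\}.\tag{4}$$
The maximum is attained at $f=-\log a$ and $g=-\log b$, where $a,b>0$ solve the first two equations below. The self-transport problems have symmetric solutions $u,v>0$:
$$a=K(\nu/b),\qquad b=K(\mu/a),\qquad u=K(\mu/u),\qquad v=K(\nu/v).\tag{5}$$
These equations define $a,b,u,v$ on all of $\mathbb R^d$. The unique optimal coupling $\Pi_{\mu\nu}$ has density $K(x,y)/(a(x)b(y))$ with respect to $\mu\otimes\nu$. Consequently $E_\beta(\mu,\mu)=-2\mu(\log u)$ and
$$S_\beta(\mu,\nu)=\mu(\log(u/a))+\nu(\log(v/b)).\tag{6}$$

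Insert $f=-\log a$ and $g=-\log b$ into (4) for the pairs $(\mu,\mu)$ and $(\nu,\nu)$. By (5), both double integrals equal one. Hence $E_\beta(\mu,\mu)\ge\mu(f+g)$ and $E_\beta(\nu,\nu)\ge\nu(f+g)$, so
$$2S_\beta(\mu,\nu)\le(\mu-\nu)(\log(b/a)).\tag{7}$$

**Continuity.** Let $(Z,Z')$ couple arbitrary laws $\mu,\mu'$ with finite $\alpha$-th moment. Gluing it to a coupling of $\mu,\nu$ gives a coupling of $\mu',\nu$. By data processing, the KL term does not increase. For $\alpha\le1$ the cost is a metric, so $|E_\beta(\mu,\nu)-E_\beta(\mu',\nu)|\le\beta\,\mathbb E\|Z-Z'\|^\alpha$. Therefore
$$|S_\beta(\mu,\nu)-S_\beta(\mu',\nu)|\le2\beta\,\mathbb E\|Z-Z'\|^\alpha.\tag{8}$$
For any $\alpha$, the same argument and the uniform continuity of $c$ show that $S_\beta$ is weakly continuous on laws supported in a fixed compact set.

## B Proof of Proposition 1

**Lemma 1.** *For $0<\alpha\le1$ and finite $X\subset\mathbb R$, the matrix $K$ is positive definite, and $L=K^{-1}$ has nonpositive off-diagonal entries.*

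*Proof.* The function $t\mapsto e^{-\beta t^\alpha}$ is completely monotone and vanishes at infinity. By Bernstein's theorem, it is a mixture of the functions $e^{-\lambda t}$ with $\lambda>0$. Each matrix $(e^{-\lambda|x-y|})$ is positive definite, so $K$ is too. By continuity of inversion, we may assume that the mixture is finite and that $X\subset h\mathbb Z$ for some $h>0$.

Let $\mathsf K$ be the corresponding Toeplitz operator on $\ell^2(h\mathbb Z)$. Since
$$\sum_{j\in\mathbb Z} e^{-\lambda h|j|}e^{ij\omega}=\frac{\sinh\lambda h}{\cosh\lambda h-\cos\omega},$$
its symbol is $\Phi(\cos\omega)$, where $\Phi(z)=\sum_lA_l/(s_l-z)$ with $A_l>0$ and distinct $s_l>1$. As $\Phi'>0$ on the real line away from the poles, there is one simple zero $t_l>1$ between each two consecutive poles. Counting degrees shows that these are all the zeros. Partial fractions give
$$\frac1{\Phi(z)}=B_0-\frac{z}{\sum_lA_l}-\sum_l\frac{1}{\Phi'(t_l)\,(t_l-z)}$$
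for a constant $B_0$. Each $1/(t_l-\cos\omega)$ has positive Fourier coefficients. Thus $\mathsf L=\mathsf K^{-1}$ has nonpositive off-diagonal entries. It is also bounded and coercive.

Put $Y=h\mathbb Z\setminus X$. For small $\tau>0$, the series $\mathsf L_{YY}^{-1}=\tau\sum_{j\ge0}(I-\tau\mathsf L_{YY})^j$ converges and has nonnegative entries. The claim follows from the Schur complement formula $K^{-1}=\mathsf L_{XX}-\mathsf L_{XY}\mathsf L_{YY}^{-1}\mathsf L_{YX}$. ∎

**Lemma 2.** *In the setting of Proposition 1, for all $i,j\in X$,*
$$D_{ij}:=a_ib_j+a_jb_i-u_iu_j-v_iv_j\ge0.$$

*Proof.* Put $p=\sqrt{ab}$, $q=\sqrt{(u^2+v^2)/2}$ and $m=(\mu+\nu)/2$. By the AM–GM and Cauchy–Schwarz inequalities,
$$a_ib_j+a_jb_i\ge2p_ip_j,\qquad u_iu_j+v_iv_j\le2q_iq_j,$$
with equality when $i=j$. By (5),
$$\sum_jL_{ij}(a_ib_j+a_jb_i)=2m_i=\sum_jL_{ij}(u_iu_j+v_iv_j).\tag{9}$$
Lemma 1 therefore gives $q_i(Lq)_i\le m_i\le p_i(Lp)_i$.

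Let $\lambda=\max_jq_j/p_j$ be attained at $i$. Using Lemma 1 again,
$$m_i\ge q_i(Lq)_i\ge\lambda^2p_i(Lp)_i\ge\lambda^2m_i.$$
Since $m_i>0$, we get $\lambda\le1$. Hence $q\le p$, and $D_{ij}\ge2p_ip_j-2q_iq_j\ge0$ for all $i,j$. ∎

**Feasible pairs give lower bounds.** Suppose $\mathbb K_\beta(\phi,\psi)\succeq0$, and evaluate its quadratic form at $(\mu/u,-\nu/v)$. By (5), each diagonal block contributes one. Thus
$$\iint\frac{e^{\phi(x)+\psi(y)}}{u(x)v(y)}K(x,y)\,\mu(dx)\nu(dy)\le1.$$
Taking $f=\phi-\log u$ and $g=\psi-\log v$ in (4) gives $S_\beta(\mu,\nu)\ge\mu(\phi)+\nu(\psi)$.

**Attainment.** By (6), it suffices to show that $\phi=\log(u/a)$ and $\psi=\log(v/b)$ are feasible. Let $A,B,U,V$ be the diagonal matrices of $a,b,u,v$, and put
$$M=BLA,\qquad M_1=ULU,\qquad M_2=VLV.$$
The symmetric matrix $M+M^\top-M_1-M_2$ has entries $L_{ij}D_{ij}$. Its rows sum to zero by (9), and its off-diagonal entries are nonpositive by the two lemmas. It is therefore a graph Laplacian, and so is positive semidefinite.

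Expanding $(M-M_2)^\top M_2^{-1}(M-M_2)\succeq0$ now gives
$$M^\top M_2^{-1}M\succeq M+M^\top-M_2\succeq M_1.$$
Equivalently, $M_2^{-1}-M^{-\top}M_1M^{-1}\succeq0$. By the Schur complement criterion,
$$\begin{pmatrix}M_1^{-1}&M^{-1}\\M^{-\top}&M_2^{-1}\end{pmatrix}\succeq0.$$
Multiplying on both sides by $\mathrm{diag}(U,V)$ yields $\mathbb K_\beta(\phi,\psi)\succeq0$. ∎

## C Proof of Proposition 2

By (8), it suffices to prove nonnegativity, (S) and (S′) for laws with a common finite support $X$. Nonnegativity holds because $\phi=\psi=0$ is feasible.

### C.1 Property (M)

By Proposition 1 and continuity, $S_\beta$ is jointly convex on laws carried by a fixed finite set. Let $Q_j$ round toward zero onto $j^{-1}\mathbb Z\cap[-j,j]$. The finite-dimensional Jensen inequality gives (M) for the images of $\mu,\nu$ under $Q_j$. By (8), removing $Q_j$ changes each side by at most
$$2\beta\int|x-Q_jx|^\alpha\,(\mathbb E\mu+\mathbb E\nu)(dx).$$
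This tends to zero by dominated convergence.

### C.2 Property (S)

Take maximizers $(\phi,\psi)$ at $\beta$ and $(\phi',\psi')$ at $\beta'$ in Proposition 1. The entrywise product of $\mathbb K_\beta(\phi,\psi)$ and $\mathbb K_{\beta'}(\phi',\psi')$ is $\mathbb K_{\beta+\beta'}(\phi+\phi',\psi+\psi')$. It is positive semidefinite by the Schur product theorem. The sum of the two pairs is therefore feasible at $\beta+\beta'$, and its value is $S_\beta+S_{\beta'}$.

### C.3 Property (S′)

Let $\alpha=1$ and $x\notin X$. Split each sum in (5) into the contributions of atoms to the left and to the right of $x$. This gives $a(x)=a_-(x)+a_+(x)$, and likewise for $b,u,v$. Between atoms, $a_\pm'=\pm\beta a_\pm$, and the same holds for the other three functions.

When $x$ lies between $y$ and $y'$, we have $K(y,y')=K(y,x)K(x,y')$. So $\Pi_{\mu\nu}$ moves mass $b_-a_+$ rightward across $x$ and mass $a_-b_+$ leftward. With $J=(-\infty,x)$, define
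$$F=(\mu-\nu)(J)=b_-a_+-a_-b_+,\qquad \Lambda=b_-a_++a_-b_+-u_-u_+-v_-v_+.$$
Both are constant between atoms and vanish outside the convex hull of $X$. The optimal coupling is unique, so the envelope theorem gives $\partial_\beta E_\beta(\mu,\nu)=\int|y-y'|\,d\Pi_{\mu\nu}$. Hence
$$\partial_\beta S_\beta=\int\Lambda\,dx.\tag{10}$$

**Step 1: $\Lambda\ge0$.** Evaluate the optimal matrix $\mathbb K_\beta(\phi,\psi)$ of Appendix B at $(1_J\,\mu/u,\,-1_J\,\nu/v)$. This gives
$$0\le\Pi_{\mu\mu}(J^2)+\Pi_{\nu\nu}(J^2)-2\Pi_{\mu\nu}(J^2)=\Lambda.$$

**Step 2: two nonnegative functions.** Define
$$P_\pm=ab_\pm+ba_\pm-uu_\pm-vv_\pm=\Lambda+2a_\pm b_\pm-u_\pm^2-v_\pm^2.$$
At an atom $y$, the first expression jumps by $\mp(\mu_y+\nu_y-\mu_y-\nu_y)=0$, so $P_\pm$ extend continuously. Between atoms, the second expression gives $P_\pm'=\pm2\beta(P_\pm-\Lambda)$. Also, $P_-$ vanishes to the left of $X$ and $P_+$ vanishes to the right. Solving these equations and using Step 1 gives $P_\pm\ge0$.

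**Step 3: a lower bound for $\Lambda$.** For every real $t$, expansion gives
$$\Lambda=(1-t)^2P_-+t^2P_++(u_--tu)^2+(v_--tv)^2-2(a_--ta)(b_--tb).$$
Take $t=\frac12(a_-/a+b_-/b)$. Since $b_-/b-a_-/a=F/(ab)$, the last term, with its sign, equals $F^2/(2ab)$. By Step 2, $\Lambda\ge F^2/(2ab)$.

**Step 4: conclusion.** We have $(\log(a/b))'=2\beta(b_-/b-a_-/a)=2\beta F/(ab)$. Integrating (7) by parts, and then using Step 3 and (10),
$$S_\beta\le\beta\int\frac{F^2}{ab}\,dx\le2\beta\,\partial_\beta S_\beta.$$
This says that $S_\beta/\sqrt\beta$ is nondecreasing. ∎

## D Proof of Theorem 1

Set $\beta=1/\varepsilon$.

### D.1 The case $0<\alpha\le1$

By (1), (M) and (2),
$$S_\beta\big((\mathfrak T^\pi)^n\eta(\xi),(\mathfrak T^\pi)^n\eta'(\xi)\big)\le\mathbb E\big[S_{\beta/\theta}(\eta(\xi_n),\eta'(\xi_n))\mid\xi_0=\xi\big].\tag{11}$$
Let $N=\lfloor\theta\rfloor$. Property (S) and nonnegativity give
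$$NS_{\beta/\theta}\le S_{N\beta/\theta}\le S_\beta.$$
For $\alpha=1$, property (S′) improves the last inequality to $S_{N\beta/\theta}\le\sqrt{N/\theta}\,S_\beta$. Taking suprema in (11) proves both upper bounds.

For the lower bound, take one state, one action and zero reward. Then $(\mathfrak T^\pi)^n$ is dilation by $\gamma^n$. Since $S_\beta(\delta_0,\delta_x)=\beta|x|^\alpha$, point masses give the ratio $1/\theta$. This proves parts 1 and 2.

### D.2 A necessary condition on Hessians

Suppose (3) holds in this one-state MDP, for finitely supported laws, with a finite constant $\Delta$. By (2), $S_{\tilde\beta}\le\Delta S_\beta$, where $\tilde\beta=\beta/\theta<\beta$. Tildes will denote quantities computed at $\tilde\beta$.

Let $\rho=(\delta_0+m\delta_\ell)/(1+m)$ with $m,\ell>0$, and put $\kappa=e^{-\beta\ell^\alpha}$. Substitution shows that the solution of $u=K(\rho/u)$ is
$$u(x)=\frac{K(x,0)+pK(x,\ell)}{\sqrt{1+2p\kappa+p^2}},\qquad\text{where } p>0,\quad p^2+p\kappa(1-m)=m.\tag{12}$$
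Define the positive definite kernel $H(x,y)=K(x,y)/(u(x)u(y))$ and the Markov operator $\mathcal P\varphi=H(\varphi\rho)$. On the one-dimensional space of mean-zero functions in $L^2(\rho)$, the operator $\mathcal P$ is multiplication by some $\lambda\in(0,1)$.

The next lemma is the Hessian formula of [5]. We derive it for the perturbations needed here, which leave the support of $\rho$.

**Lemma 3.** *Let $\sigma_\pm$ be finitely supported probability measures and $\sigma=\sigma_+-\sigma_-$. Then*
$$\lim_{t\downarrow0}\frac{2}{t^2}S_\beta\big((1-t)\rho+t\sigma_+,(1-t)\rho+t\sigma_-\big)=\Gamma(\sigma):=\sigma(H\sigma)+\frac{\lambda}{1-\lambda^2}\|H\sigma\|^2_{L^2(\rho)}.$$

*Proof.* Work on the union of the supports, with functions taken modulo constants. The system
$$f+\log K(e^g\nu)=0,\qquad g+\log K(e^f\mu)=0$$
is smooth in the potentials and weights near its solution at $(\rho,\rho)$, even for signed perturbations of the weights. Its derivative in $(f,g)$ there is $\left(\begin{smallmatrix}I&\mathcal P\\\mathcal P&I\end{smallmatrix}\right)$. This is invertible, because $H>0$ makes $\mathcal P$ a strict contraction in oscillation. By the implicit function theorem, $f$, $g$ and $E_\beta$ are smooth near $(\rho,\rho)$, up to the boundary of the simplex.

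By (4), the derivative of $E_\beta$ in $\mu$ along $\sigma$ is $\sigma(f)$. Differentiating the system in $\nu$ along $\sigma$ at $(\rho,\rho)$ gives $\dot f=-H\sigma-\mathcal P\dot g$ and $\dot g=-\mathcal P\dot f$. The mixed derivative of $E_\beta$ is therefore
$$\sigma(\dot f)=-\sum_{j\ge0}\sigma(\mathcal P^{2j}H\sigma)=-\Gamma(\sigma).$$
The last equality uses $\sigma(\mathcal P\varphi)=\langle H\sigma,\varphi\rangle_{L^2(\rho)}$ and $\rho(H\sigma)=0$.

Finally, put $\rho_\tau=(1-t)\rho+t\sigma_-+\tau t\sigma$. Then
$$2S_\beta(\rho_1,\rho_0)=-\int_0^1\!\!\int_0^1\partial_\tau\partial_{\tau'}E_\beta(\rho_\tau,\rho_{\tau'})\,d\tau\,d\tau'.$$
Divide by $t^2$ and let $t\downarrow0$. ∎

By homogeneity, our supposition implies
$$\tilde\Gamma(\sigma)\le\Delta\,\Gamma(\sigma)\tag{13}$$
for every finitely supported signed measure $\sigma$ of mass zero. If the supposition is made only for laws on $[0,\ell]$, then (13) holds for $\sigma$ supported there.

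### D.3 The case $1<\alpha<2$

Let $x=\ell+1$ and $\sigma=\delta_{x+h}-\delta_x$ with $h\downarrow0$. The functions $u$, $K(\cdot,0)$ and $K(\cdot,\ell)$ are smooth near $x$, so $\|H\sigma\|^2_{L^2(\rho)}=O(h^2)$. Moreover,
$$\sigma(H\sigma)=\Big(\frac1{u(x+h)}-\frac1{u(x)}\Big)^2+\frac{2(1-e^{-\beta h^\alpha})}{u(x)u(x+h)}=\frac{2\beta h^\alpha}{u(x)^2}+o(h^\alpha).$$
Thus (13) implies $u(x)^2/\tilde u(x)^2\le\theta\Delta$ for all $m$ and $\ell$.

Choose $m=\tilde\kappa^2/\ell$ and let $\ell\to\infty$. Since $\kappa=o(\sqrt m)$, equation (12) gives $p\sim\sqrt m=\tilde\kappa/\sqrt\ell$. It also gives $\tilde p\le m/(\tilde\kappa(1-m))=O(\tilde\kappa/\ell)$. Because $\alpha>1$,
$$u(x)\ge(1+o(1))\,e^{-\beta}\frac{\tilde\kappa}{\sqrt\ell},\qquad \tilde u(x)\le\tilde\kappa\,e^{-\tilde\beta\alpha\ell^{\alpha-1}}+\tilde p=O\Big(\frac{\tilde\kappa}{\ell}\Big).$$
Hence $u(x)/\tilde u(x)\to\infty$, a contradiction.

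### D.4 The case $\alpha=2$

Fix any $\ell>0$. By (12), $u$ extends to an entire function proportional to $e^{-\beta z^2}(1+p\kappa e^{2\beta\ell z})$. It has zeros, and they all lie on the line
$$\operatorname{Re}z=-\frac{\log(p\kappa)}{2\beta\ell}.$$
As $m\to0$, we have $p\kappa\sim m\sim\tilde p\tilde\kappa$. Since $\beta\ne\tilde\beta$, we may fix $m$ so small that $u$ and $\tilde u$ have no common zero.

By Cauchy–Schwarz, $(H\sigma)(y)^2\le H(y,y)\,\sigma(H\sigma)$, and similarly for $\tilde H$. Together with (13), this gives a constant $C$ such that
$$|(\tilde H\sigma)(0)|^2\le\tilde H(0,0)\,\tilde\Gamma(\sigma)\le C\,\sigma(H\sigma)\tag{14}$$
for all finitely supported $\sigma$ of mass zero on $[0,\ell]$.

Write $H(x,y)=\langle\Psi(x),\Psi(y)\rangle$, where $\Psi(x)$ is the square-summable sequence
$$\Psi_j(x)=\frac{e^{-\beta x^2}(2\beta)^{j/2}x^j}{\sqrt{j!}\;u(x)},\qquad j\ge0.$$
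By (14), the map $\sigma(\Psi)\mapsto(\tilde H\sigma)(0)$ is a well-defined bounded linear functional. Represent it by a square-summable sequence $w$ and take $\sigma=\delta_x-\delta_0$. For a constant $c_0$, we obtain
$$\tilde H(x,0)=c_0+\langle w,\Psi(x)\rangle=c_0+\frac{\varphi(x)}{u(x)}\qquad(0\le x\le\ell),$$
where $\varphi(z)=e^{-\beta z^2}\sum_jw_j(2\beta)^{j/2}z^j/\sqrt{j!}$ is entire. Clearing denominators gives
$$e^{-\tilde\beta z^2}u(z)=\tilde u(0)\,\tilde u(z)\,\big(c_0u(z)+\varphi(z)\big)$$
on $[0,\ell]$, and hence on $\mathbb C$. Every zero of $\tilde u$ is therefore a zero of $u$, a contradiction. This completes part 3. ∎

## E Proofs of Corollary 1 and Theorem 2

### E.1 Corollary 1

Projection onto a unit vector $e$ turns (1) into the Bellman update for the scalar rewards $\langle e,R_t\rangle$. Apply (11), and the bounds on $S_{\beta/\theta}$ from Appendix D.1, to each projection. The law of $\xi_n$ does not depend on $e$. We may therefore integrate over $e$, exchange the integral with the expectation, and then take suprema. ∎

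### E.2 Theorem 2

We first show that, for laws on the ball $\mathbb B$ of radius $D$,
$$C_*^{-1}\,\mathrm{MMD}^2\le\overline{\mathcal W}_{c,\varepsilon}\le C_*\,\mathrm{MMD}^2.\tag{15}$$
By (2), we may rescale to the unit ball and take $\beta=D^\alpha/\varepsilon$. By continuity, we may assume that $\mu,\nu$ are finitely supported. Implicit constants below depend only on $d,\alpha,\beta$.

**Sobolev facts.** Put $s=(d+\alpha)/2>d/2$. Write $\|\sigma\|_{-s}$ for the $H^{-s}(\mathbb R^d)$ norm. For a function $h$ on $\mathbb B$, let $\|h\|_s$ be the least $H^s(\mathbb R^d)$ norm of an extension. We use two classical results.

- The Fourier transform of $K$ is a multiple of an isotropic stable density, and $\hat K(\omega)\asymp(1+\|\omega\|)^{-d-\alpha}$ [13]. Hence
$$\sigma(K\sigma)^{1/2}\asymp\|\sigma\|_{-s},\qquad \|K\sigma\|_s\lesssim\|\sigma\|_{-s}\lesssim\|\sigma\|_{\rm TV}.$$
- The space $H^s$ is an algebra embedded in the bounded continuous functions. Composition with a smooth function vanishing at zero maps bounded sets of $H^s$ to bounded sets [14].

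By the second fact, $\|h\sigma\|_{-s}\lesssim\|h\|_s\|\sigma\|_{-s}$ for $\sigma$ supported in $\mathbb B$. Also, $\|1/h\|_s\lesssim1$ whenever $\|h\|_s\lesssim1$ and $h\gtrsim1$ on $\mathbb B$.

Let $\sigma=\mu-\nu$ and $\delta=\|\sigma\|_{-s}$. The cost $c(x,y)$ is a constant multiple of $\int(1-\cos\langle\omega,x-y\rangle)\|\omega\|^{-d-\alpha}d\omega$. So $\mathrm{MMD}^2$ is a constant multiple of $\int|\hat\sigma(\omega)|^2\|\omega\|^{-d-\alpha}d\omega$. For $\|\omega\|\le1$,
$$|\hat\sigma(\omega)|=|\sigma(e^{-i\langle\omega,\cdot\rangle}-1)|\lesssim\|\omega\|\,\delta.$$
Since $\alpha<2$, these frequencies contribute $O(\delta^2)$. It follows that $\mathrm{MMD}^2\asymp\delta^2$.

**Lower bound.** Put $\mathbf p=\mu/u$ and $\mathbf q=\nu/v$, so that $\mathbf p(K\mathbf p)=\mathbf q(K\mathbf q)=1$. Taking $f=-\log u$ and $g=-\log v$ in (4) gives
$$S_\beta\ge-\log\mathbf p(K\mathbf q)\ge1-\mathbf p(K\mathbf q)\asymp\|\mathbf p-\mathbf q\|_{-s}^2.$$
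Moreover, $\sigma=(K\mathbf p)(\mathbf p-\mathbf q)+(K(\mathbf p-\mathbf q))\,\mathbf q$. The product estimate gives $\delta\lesssim\|\mathbf p-\mathbf q\|_{-s}$, so $S_\beta\gtrsim\delta^2$.

**Upper bound.** Multiply $a$ and divide $b$ by a constant so that $a(0)=b(0)$. Since $K\asymp1$ on $\mathbb B^2$, equation (5) gives $a\asymp a(0)\asymp b$ on $\mathbb B$. The coupling $\Pi_{\mu\nu}$ has mass one, so $a\asymp b\asymp1$ there. By (5) and the Sobolev facts, $a,b,1/a,1/b$ are bounded in $\|\cdot\|_s$.

Set $r=-K(\sigma/b)$, so that $\|r\|_s\lesssim\delta$. The ratio $z=a/b$ satisfies
$$z=r/b+\mathcal Qz,\qquad \mathcal Q(y,dx)=\frac{K(x,y)}{a(x)b(y)}\,\mu(dx).$$
The Markov kernel $\mathcal Q$ dominates $c_1\mu$ on $\mathbb B$, for some $c_1\gtrsim1$. It therefore contracts oscillation on $\mathbb B$ by the factor $1-c_1$, and $\operatorname{osc}z\lesssim\delta$. As $z(0)=1$, we obtain $\sup_{\mathbb B}|a-b|\lesssim\delta$.

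The identity $a-b=r+K\big((1/b-1/a)\mu\big)$ upgrades this to $\|a-b\|_s\lesssim\delta$. Since
$$\log(b/a)=(b-a)\int_0^1\frac{dt}{(1-t)a+tb},$$
we get $\|\log(b/a)\|_s\lesssim\delta$. Now (7) gives $S_\beta\lesssim\delta^2$, which proves (15).

**Bellman updates.** Return to the original scale, with $\beta=1/\varepsilon$. The reward bound ensures that $\mathfrak T^\pi$ preserves laws on $\mathbb B$. By its Fourier representation, $\mathrm{MMD}^2$ is jointly convex, translation invariant and homogeneous of degree $\alpha$ under dilation. By (1), its supremal form is therefore multiplied by at most $\gamma^{\alpha n}$ in $n$ updates. Applying (15) before and after the updates gives the constant $C_*^2\gamma^{\alpha n}$.

Finally, let $d=1$ and $\alpha\le1$. For every $\beta'>0$, property (S) gives $S_{\beta'}\ge NS_{\beta'/N}$, and the right side tends to $\frac{\beta'}2\mathrm{MMD}^2$ as $N\to\infty$. By (S) and (15),
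$$S_{\gamma^\alpha\beta}\le S_\beta-S_{(1-\gamma^\alpha)\beta}\le S_\beta-\frac{(1-\gamma^\alpha)\beta}{2}\,\mathrm{MMD}^2\le\Big(1-\frac{1-\gamma^\alpha}{C_*}\Big)S_\beta.$$
Inserting this into (11) with $n=1$ completes the proof. ∎
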